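# MULTI-PLAYER BANDITS PAY FOR DELAYED FEEDBACK UP TO TWICE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In multi-player multi-armed bandits, players who sense collisions can use them as messages, which makes decentralization asymptotically free. With delayed feedback, however, a reward needs one delay to reach the player who earned it and a second delay to reach anybody else. In this paper, we determine exactly how much of the second delay appears in the regret. Consider $K$ arms, $M$ players and delay $d$, and let $\rho_1$ be the per-round regret of uniform play. The optimal coefficient of $d\rho_1$ is $1$ in the centralized setting and $1+\gamma(K,M)$ in the decentralized setting, where $\gamma$ is an explicit sum of binomial ratios. This coefficient is $3/2$ for two players on three arms, tends to $1+1/e$ when many players have abundant arms, and tends to $2$ when many players have one spare arm. Our bounds match instance by instance. They show that the extra cost is present for gaps below order $\sqrt{\log(d)/d}$ and disappears above it.

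## 1 INTRODUCTION

In multi-player multi-armed bandits (MMAB), $M$ players repeatedly choose among $K$ arms, and players who choose the same arm collide and earn nothing. The model describes radios that share a set of channels. In the centralized setting, one controller sees all feedback. In the decentralized setting, each player sees only her own. With immediate feedback the difference is minor, because deliberate collisions carry bits (Boursier & Perchet, 2019). Even the centralized asymptotic constant is attainable (Wang et al., 2020).

Fan et al. (2025) introduced MMAB with delayed feedback and designed the algorithm DDSE. They compare its delay term with that of a centralized version. They attribute the difference to fluctuations of the delay, so that it fades when the delay is stable. This comparison ignores constant factors, as well as terms that are quadratic in the inverse gaps.

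However, even a perfectly stable delay treats the two settings differently. A controller can act on all rewards of round $1$ in round $d+1$. A player can report her reward in round $d+1$, but the collision that carries the report is only noticed in round $2d+1$. For $d$ rounds, every player has data and no player has heard from another. *Do decentralized players pay for the delay once or twice?*

**Table 1:** Delay terms for constant delay $d$. Here $\rho_1$ is the per-round regret of uniform play, and $\rho_2$ is the per-round regret when each player takes the best arm in her block of a random balanced partition. The last three rows are upper and lower bounds that match up to $1+o(1)$, in the regimes of Theorem 4.

| Setting | Reference | Delay term |
|---|---|---|
| Single player | Lancewicki et al. (2021); Schlisselberg et al. (2025) | $\Theta(d\rho_1)$ |
| Centralized lower bound | Fan et al. (2025) | $\frac{dM}{2K}\sum_{k>M}\Delta_k\le\frac12d\rho_1$ |
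| Centralized | This paper | $d\rho_1$ |
| Decentralized, small gaps | This paper | $d\rho_1+d\rho_2$ |
| Decentralized, large gaps | This paper | $d\rho_1$ |

### 1.1 CONTRIBUTION

We prove that, when gaps are small, decentralized players can do essentially nothing better during the second delay than split the arms among themselves in advance (Theorem 1). This holds even when each player alone has enough data to identify the optimal arms. Her error probability is then small enough for choosing arms, but too large for risking a collision.

We give an algorithm, BTP (Block Then Pool), that attains the resulting term $d\rho_1+d\rho_2$ with leading constant one (Theorem 2). Its bound has no inverse-square gap terms. A variant avoids the second term when gaps are large (Theorem 3). Together these results determine the exact price of decentralization (Theorem 4 and Corollary 3).

Finally, we consider bounds with the usual learning term $O(\sum_{k>M}\log(T)/\Delta_k)$ and constants independent of $K$ and $M$. For these, the optimal coefficient of $d\rho_1$ is exactly $2$ (Theorem 5).

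## 2 PRELIMINARIES

Let $1\le M<K$ and $[n]:=\{1,\dots,n\}$. In round $s\le T$, player $j$ pulls an arm. If she is alone on arm $k$, her reward $r^j(s)$ is a fresh Bernoulli variable with mean $\mu_k$. Otherwise it is zero. From round $s+d_s^j$ on, she can use this reward, her collision indicator and the index $s$. Thus a delay of $1$ means immediate feedback. Players know $K$, $M$, $T$ and their own ranks, and they share a random seed.

**Assumption 1** *The delays $d_s^j$ are i.i.d. on $\{1,2,\dots\}\cup\{\infty\}$ and independent of the rewards and seeds.*

Write $\mu_{(1)}\ge\dots\ge\mu_{(K)}$ for the ordered means. We assume that $\Delta_k:=\mu_{(M)}-\mu_{(k)}>0$ for $k>M$, and denote the optimal set of arms by $S^*$. The regret is
$$R_T:=T\sum_{i\le M}\mu_{(i)}-\mathbb E\Big[\sum_{s\le T}\sum_{j\le M}r^j(s)\Big].$$
Let $\bar R_T$ be its average over the $K!$ relabelings of $\mu$. Let $R^{\rm cen}_T(\mu)$ and $R^{\rm dec}_T(\mu)$ be the infima of $\bar R_T$ over centralized and decentralized algorithms. These are the optimal regrets when $\mu$ is known up to relabeling.

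Let $b_1,\dots,b_M$ be integers that sum to $K$ and differ by at most one. Let $G(n)$ be the expected largest mean in a uniformly random set of $n$ arms. Define
$$\rho_1:=\sum_{i\le M}\mu_{(i)}-\frac MK\sum_k\mu_k,\qquad \rho_2:=\sum_{i\le M}\mu_{(i)}-\sum_{j\le M}G(b_j),\qquad \gamma:=\frac1M\sum_{j\le M}\frac{\binom{K-b_j}{M}}{\binom{K-1}{M}}.$$
Lemma 6 shows that $\gamma$ is the largest value of $\rho_2/\rho_1$. Note that
$$\rho_1=\frac1K\sum_{i\le M<k}(\mu_{(i)}-\mu_{(k)})\ge\frac MK\sum_{k>M}\Delta_k.\tag{1}$$

The cost of learning is measured by
$$H:=\sum_{k>M}\frac{\Lambda_k}{\Delta_k},\qquad\Lambda_k:=\log\big(2K^2(1+T\Delta_k^2)\big)>2.$$
If $T\ge K$, then $H\le5\sum_{k>M}\log(T)/\Delta_k$. We also put $m:=\min\{M,K-M\}$ and $b:=\lceil K/M\rceil$. The letter $C$ denotes universal constants.

## 3 ALGORITHM

BTP takes an upper bound $d$ on the delays. A constant delay need not be known, since the first feedback reveals it before it is needed. General delay distributions are treated in Corollary 2.

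The algorithm has *regular* rounds and inserted *communication* rounds. Round numbers in this section count only regular rounds. On this clock, insertions can only make feedback arrive earlier.

**Algorithm 1** BTP (player $j$)

```
Draw a shared uniform partition into blocks of sizes b_1,...,b_M,
    each in uniformly random order.
Stage 1 (rounds 1,...,d): cycle through block j.
Stage 2 (round d+s, s = 1,...,d): pull the arm of block j whose first
    floor(s/b) samples have the best mean (any arm of block j if s < b).
Stage 3 (later rounds): accept and reject arms using pooled samples.
For p = 0,1,...: communicate after round s_p + d,
                 and perform update p after round s_p + 2d.
```

### 3.1 EXPLORATION

In Stage 3, all players keep the same accepted set $\mathcal A$ and active set $\mathcal K$, initially $\emptyset$ and $[K]$. Put $h:=M-|\mathcal A|$. A set $S$ of $M$ arms is *feasible* if $\mathcal A\subseteq S\subseteq\mathcal A\cup\mathcal K$. Define
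$$L(n):=\log\big(2K^2(1+T/n)\big),\qquad\varepsilon(n):=\sqrt{L(n)/(2n)},\qquad n_p:=4^p,\qquad\varepsilon_p:=\varepsilon(n_p).$$

Update $p$ uses the mean $\hat\mu_{k,p}$ of the first $n_p$ samples of each active arm $k$. These samples are complete at round $s_p$, defined as follows.

- If $bn_p\le d$, Stage 1 supplies them, and $s_p:=bn_p$.
- Otherwise a *sampling period* starts right after update $p-1$, or at the start of Stage 3 if $p=0$. The accepted arms stay occupied. The other $h$ players pull $h$ consecutive arms of the cyclically ordered set $\mathcal K$ and advance by $h$ positions each round. They stop, at round $s_p$, once every active arm has been pulled $n_p$ times in this period. No active arm is pulled more than $n_p+1$ times.

Only pulls in Stage 1 and in sampling periods count as samples. In all other rounds of Stage 3, the players *hold* the lexicographically first feasible set, in order of rank.

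Let $x_{(1)}\ge x_{(2)}\ge\cdots$ be the ordered estimates of the active arms. Update $p$ moves $k$ from $\mathcal K$ to $\mathcal A$ if $\hat\mu_{k,p}>x_{(h+1)}+2\varepsilon_p$. It deletes $k$ from $\mathcal K$ if $\hat\mu_{k,p}<x_{(h)}-2\varepsilon_p$. The empirically best feasible set stays feasible. Once only one feasible set remains, the players hold it until the end.

### 3.2 COMMUNICATION

After round $s_p+d$, every player knows her own part of each sum $n_p\hat\mu_{k,p}$. She sends these integers to every other player, using $2p+1$ bits for each of the $K$ arms and a fixed schedule.

Bits are sent by collisions, as in Boursier & Perchet (2019). Every player pulls the arm whose index is her rank, except that the sender pulls the receiver's arm to send a $1$. After $d$ further regular rounds all bits have arrived, so all players perform the same update.

## 4 THEORETICAL ANALYSIS

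### 4.1 LOWER BOUND

**Theorem 1** *Suppose that all delays are at least $d$ and that $T\ge2d$. Every algorithm, centralized or not, satisfies $\bar R_T\ge d\rho_1$. If $\mu\in[1/4,3/4]^K$ and $w:=\mu_{(1)}-\mu_{(K)}$, then every decentralized algorithm satisfies*
$$\bar R_T\ge d\rho_1+d\rho_2-dw\cdot K^3w^{1/4}e^{3dw^2}.$$

The first bound shows that gaps among optimal arms must enter the delay term. They do not appear in the delay terms of Fan et al. (2025).

For the second bound, suppose that a player sometimes pulls an arm under one labeling. Then she also pulls it with non-negligible probability under every other labeling. A collision costs a constant, while a better arm gains at most $w$, so the other players must leave that arm to her. The arms are thereby partitioned independently of the labeling. The proof is in Appendix F.

### 4.2 BTP

**Theorem 2** *If all delays are at most $d$, then for all $K,M,T$ and $\mu$, BTP satisfies*
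$$R_T\le d\rho_1+d\rho_2+\mathcal E,\qquad\mathcal E:=C\Big(\sqrt{d\rho_1H}+H+KM^3\log^2\min\{2T,\,d+H\}\Big).$$

For any $\epsilon>0$, the square-root term is at most $\epsilon d\rho_1+CH/\epsilon$. The theorem follows from two lemmas, proved in Appendix C.

**Lemma 1** *The regret of the regular rounds is at most $d\rho_1+d\rho_2+C(\sqrt{d\rho_1H}+H)$.*

**Lemma 2** *The regret of the communication rounds is at most $CKM^3\log^2\min\{2T,d+H\}$.*

**Corollary 1** *If all delays are at most $d$, a centralized version of BTP satisfies $R_T\le d\rho_1+C(\sqrt{d\rho_1H}+H)$.*

### 4.3 BTP WITH SILENT COORDINATION

When gaps are large, the players can leave their blocks before any message arrives. Appendix B describes this variant.

**Theorem 3** *If all delays are at most $d$, BTP with silent coordination satisfies*
$$R_T\le d\rho_1+CmK^{3/2}\sqrt{d\log(Kd)}+\mathcal E.$$

**Corollary 2** *Suppose only that $P(d_s^j\le d)\ge\theta>0$, with $d$ and $\theta$ known. Then the bounds of Theorem 2, Corollary 1 and Theorem 3 are attainable with the same terms $d\rho_1$ and $d\rho_2$. The middle term of Theorem 3 is divided by $\theta$, and in each bound the remainder becomes*
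$$C\big(\sqrt{d\rho_1H/\theta}+H/\theta+KM^3\log^3(2T)/\theta\big).$$

### 4.4 THE PRICE OF DECENTRALIZATION

**Theorem 4** *Fix $K>M$, a vector $v\in[0,1]^K$ with $v_{(M)}>v_{(M+1)}$, and a random variable $Y$ with essential infimum $1$. Let the delays be distributed as $\lceil dY\rceil$, and let $\mu_k=\frac12+\delta v_k$. Let $d\to\infty$, with $0<\delta\le1/4$ and $T$ depending on $d$ so that*
$$2d\le T\le d^{O(1)},\qquad\log(T/d)=o(d\delta^2).$$
*Then $R_T^{\rm cen}(\mu)=(1+o(1))\,d\rho_1$, and*
$$R_T^{\rm dec}(\mu)=\begin{cases}(1+o(1))\,(d\rho_1+d\rho_2)&\text{if }d\delta^2\le\frac1{25}\log d,\\[2pt](1+o(1))\,d\rho_1&\text{if }d\delta^2/\log d\to\infty.\end{cases}$$

The conditions on $T$ ensure that delay, rather than learning, dominates the regret. Constant delay is the case $Y=1$. The answer does not depend on $Y$, so the price is set by the shortest possible delay.

**Corollary 3** *Fix $K>M$. Call $c$ attainable if there is a finite $A$ such that, for every constant delay $d$ and every $T$, some algorithm satisfies*
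$$R_T\le c\,d\rho_1+A\big(H+\log^2(2T)\big)\quad\text{for all }\mu.$$
*The infimum of attainable $c$ is $1$ in the centralized setting and $1+\gamma$ in the decentralized setting.*

**Table 2:** The optimal decentralized coefficient.

| Case | $M=1$ | $K=3,\ M=2$ | $K=2M$ | $K=M+1$ | $K\to\infty$ |
|---|---|---|---|---|---|
| $1+\gamma$ | $1$ | $\frac32$ | $1+\frac{M-1}{2M-1}$ | $2-\frac1M$ | $1+(1-\frac1M)^M$ |

The separation in Theorem 4 concerns horizons $T=d^{1+o(1)}$. With one spare arm and large $K$, a separation holds at polynomial horizons too, even against the larger learning term $\log(T)/\Delta_K$.

**Theorem 5** *Fix $M=K-1\ge2$, $c\ge0$, $A>0$ and $\beta\ge1$. Let the delay be a constant $d\to\infty$, with $2d\le T\le2d^\beta$. If a sequence of decentralized algorithms satisfies $R_T\le c\,d\rho_1+A\log(T)/\Delta_K+o(\sqrt d)$ uniformly in $\mu$, then*
$$c\ge2-20\sqrt{A\beta/K}-3/K.$$

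Hence constants $c$ and $A$ that work for all $K$ and $M$ must have $c\ge2$. Every $c>2$ works, by Theorem 2 and $\rho_2\le\rho_1$.

## 5 CONCLUSION

We determined the optimal coefficient of the delay in centralized and decentralized MMAB. Decentralized players pay for the first delay in full. When gaps are small, they also pay the fraction $\rho_2/\rho_1$ of the second.

Two questions remain open. Theorem 4 locates the transition only up to a constant factor, and we do not know the optimal regret inside it. Also, for random delays BTP needs one quantile as input, whereas DDSE estimates the delay online.

## A RELATED WORK

For one player, Joulani et al. (2013) showed that delay has an additive cost. Lancewicki et al. (2021) gave bounds in terms of quantiles, and a lower bound of order delay times average gap. Schlisselberg et al. (2025) matched that lower bound up to constants. Fan et al. (2025) extended the quantile analysis to several players. The first assertion of Theorem 1 sharpens the lower-bound argument of these works, and Corollary 2 adapts a reduction sketched by Lancewicki et al. Our confidence radii follow Audibert & Bubeck (2009) and Auer & Ortner (2010).

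The closest techniques come from MMAB without any communication. Bubeck & Budzinski (2020) proved an $\Omega(\sqrt{T\log T})$ bound for two players and three arms under full information. They combine moderate deviations with a topological obstruction. Liu & Sellke (2022) found the gap-dependent trade-offs up to factors polynomial in $K$ and $\log T$. The idea that rare deviations force costly collisions is due to Bubeck and Budzinski. We replace the topological step by a reduction to partitions, which gives exact constants for all $K$ and $M$.

The rule in Appendix B uses the random boundaries, padding and compatible assignments of Bubeck et al. (2021). We arrange them along a sequence of thresholds instead of a tree.

## B ALGORITHMIC DETAILS

Silent coordination changes only Stages 1 and 2.

**Stage 1.** The arms are placed on a cycle in uniformly random order. The players start at positions separated by $b_1,\dots,b_M$, and all advance by one position per round. As before, each round uses a uniform set of $M$ arms, and every arm has at least $n$ samples by round $bn$. In addition, each player has pulled every arm at least $\lfloor s/K\rfloor$ times by round $s$.

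**Stage 2.** Draw a shared $U$ uniformly from $[1,2]$, and put $\tau_\ell:=U2^{-\ell}$ for $\ell\ge0$. For $x\in[0,1]^K$, let $y_k(x):=x_k-x_{(M)}$. Let $S_\ell(x)$ consist of the arms with $y_k(x)>\tau_\ell$, completed to size $M$ by the lowest-index arms with $|y_k(x)|\le\tau_\ell$. Thus $S_0(x)=[M]$.

Define assignments $a^\ell(x)$ of players to $S_\ell(x)$, starting from $a_j^0=j$. In passing from $\ell-1$ to $\ell$, players whose arms lie in $S_\ell(x)$ stay. The others take the arms of $S_\ell(x)\setminus S_{\ell-1}(x)$ in increasing order. For a radius $\xi>0$, put
$$D_\ell(x):=\min_k\big||y_k(x)|-\tau_\ell\big|,\qquad\lambda(x):=\min_{\ell\ge1}\Big\{\ell-1+\frac{D_\ell(x)}{4\xi}\Big\}.$$

In round $d+s$, player $j$ pulls arm $j$ if $s<K$. Otherwise let $n=\lfloor s/K\rfloor$ and $\xi=\sqrt{\log(2K^3d)/(2n)}$. She computes the vector $x^j$ of means of her own first $n$ samples of each arm, and pulls $a_j^{\lfloor\lambda(x^j)\rfloor}(x^j)$.

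## C PROOF OF THEOREM 2

### C.1 AUXILIARY LEMMAS

We generate the successive samples of each arm in advance as an i.i.d. sequence. Then $Z_p:=\max_{k\in[K]}|\hat\mu_{k,p}-\mu_k|$ is defined for every $p$. Call update $p$ *accurate* if $Z_p\le\varepsilon_p$. In this appendix we refer to arms by the rank of their means. Define
$$f(n):=n\varepsilon(n),\qquad P_k:=\{p:\Delta_k\le6\varepsilon_p\},\qquad V:=mb\,f(d/b).$$

**Lemma 3** *For all $n>0$, $k>M$ and $p\ge0$, the following hold.*

*(a) The function $f$ increases, $\varepsilon$ decreases, $\frac32f(n)\le f(4n)\le2f(n)$, and $\varepsilon(4n)\le\varepsilon(n)/2$.*

*(b) $f(n)\le\sqrt{n\Lambda_k}+1/\Delta_k$. Moreover, $mb\le3H$ and $V\le3\sqrt{d\rho_1H}+3H$.*

*(c) If $p\in P_k$, then $n_p\le27\Lambda_k/\Delta_k^2$. Also $\sum_{p\in P_k}f(n_p)\le C\Lambda_k/\Delta_k$.*

*(d) $P(Z_p>\varepsilon_p)\le n_p/(KT)$ and $\mathbb E[Z_p\mathbb 1\{Z_p>\varepsilon_p\}]\le2f(n_p)/(KT)$.*

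**Proof** (a) The function $L$ decreases and $nL(n)$ increases. Since $L\ge\log8$, we have $L(n)\le L(4n)+\log4\le\frac53L(4n)$. The claims follow.

(b) From $1+T/n\le(1+T\Delta_k^2)(1+1/(n\Delta_k^2))$ we get
$$L(n)\le\Lambda_k+\frac1{n\Delta_k^2},\tag{2}$$
which gives the first claim. Next, $mb\le3(K-M)\le3H$. Indeed, $b=2$ if $K\le2M$, and otherwise $mb<K+M\le3(K-M)$. By Cauchy–Schwarz,
$$V\le3\sum_{k>M}\Big(\sqrt{d\Lambda_k/b}+\frac1{\Delta_k}\Big)\le3\Big(\frac db\,H\sum_{k>M}\Delta_k\Big)^{1/2}+3H.$$
Now use $1/b\le M/K$ and (1).

(c) By (2), $x:=n_p\Delta_k^2$ satisfies $x\le18L(n_p)\le18\Lambda_k+18/x$. Hence $x\le18\Lambda_k+18\le27\Lambda_k$. By (a), the sum is at most three times its largest term, which (b) bounds.

(d) Hoeffding's inequality gives $P(Z_p>z)\le2Ke^{-2n_pz^2}$, and $2Ke^{-L(n_p)}\le n_p/(KT)$. Integrating the tail bounds the expectation by $\frac{n_p}{KT}\big(\varepsilon_p+\frac1{4n_p\varepsilon_p}\big)\le\frac{2n_p\varepsilon_p}{KT}$. □

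**Lemma 4** *Suppose that $S^*$ is feasible before update $p$ and that $S$ is feasible after it. Then for $k\in S\setminus S^*$ and $i\in S^*\setminus S$,*
$$\Delta_k\le\mu_i-\mu_k\le4\varepsilon_p+2Z_p.$$
*If the update is accurate, then $S^*$ remains feasible.*

**Proof** Both arms were active. Arm $i$ was not accepted and arm $k$ was not deleted, so $\hat\mu_{i,p}-\hat\mu_{k,p}\le x_{(h+1)}-x_{(h)}+4\varepsilon_p\le4\varepsilon_p$. This proves the inequality.

The optimal active arms are the $h$ active arms with the largest means. In an accurate update, an accepted arm has mean above $x_{(h+1)}+\varepsilon_p$, which is at least the $(h+1)$-th largest active mean. So it is optimal. Symmetrically, every deleted arm is suboptimal. □

### C.2 EXPLORATION

**Proof of Lemma 1** Regular rounds have no collisions, and any set $S$ of $M$ arms has $|S\setminus S^*|\le m$. Each round of Stage 1 uses a uniform set and costs $\rho_1$.

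In Stage 2, taking the best arm of each block would cost $\rho_2$ per round. At most $m$ blocks have more than one arm. Consider such a block in round $d+s$ with $s\ge b$, so that $n=\lfloor s/b\rfloor\ge s/(2b)$. Compared with the best arm of the block, the empirical leader loses in expectation at most
$$\mathbb E\max_{k\text{ in the block}}(\hat\mu_k-\mu_k)\le\sqrt{\log(b)/(2n)}\le\sqrt{b\log(b)/s}.$$
Stage 2 therefore costs at most $d\rho_2+mb+2m\sqrt{bd\log b}\le d\rho_2+3H+2V$.

Stage 3 has at most $3b$ rounds before update $0$, and these cost at most $9H$. We divide its remaining rounds into three groups.

*Holding while all updates have been accurate.* If one feasible set remains, it is $S^*$ and costs nothing. Otherwise consider the holding rounds between updates $p$ and $p+1$. There are $3bn_p$ of them if $4bn_p\le d$, and $2d$ of them if not. Both numbers are at most $8\min\{bn_p,d\}$. By Lemma 4, each round costs at most $6m\varepsilon_p$. Splitting the sum at $n_p=d/b$ and using Lemma 3(a), the total is at most
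$$48m\sum_p\varepsilon_p\min\{bn_p,d\}\le48m\big(3bf(d/b)+2d\,\varepsilon(d/b)\big)=240V.$$

*Sampling while all updates have been accurate.* Consider the period that follows update $p$. By Lemma 4, a suboptimal arm $k$ is pulled only if $p\in P_k$, and each such pull costs at most $6\varepsilon_p$. It is pulled at most $n_{p+1}+1\le5n_p$ times. The total is at most $30\sum_{k>M}\sum_{p\in P_k}f(n_p)\le CH$.

*After the first inaccurate update.* By Lemma 4, an update preceded only by accurate ones has its index in the deterministic set
$$Q:=\{0\}\cup\{p+1:p\in P_{M+1}\}.$$
If $p$ is the first inaccurate update, every later round costs at most $6mZ_p$, since the family of feasible sets only shrinks. By Lemma 3, the expected total is at most
$$\sum_{p\in Q}6mT\,\frac{2f(n_p)}{KT}\le12f(1)+24\sum_{p\in P_{M+1}}f(n_p)\le CH.$$

Adding these bounds and applying Lemma 3(b) proves the lemma. □

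### C.3 COMMUNICATION

**Proof of Lemma 2** Let $N$ be the largest $n_p$ for which communication starts, with $N=1$ if it never does. Then $N\le T$. Communication phase $p$ has at most $KM^2(2p+1)$ rounds, each costing at most $M$. The total cost is thus at most $KM^3\log_4^2(4N)$.

By Lemma 3(c), $n_p\le N^*:=108H^2$ for $p\in Q$. If all updates are accurate, then $N\le\max\{d,N^*\}$. The opposite event has probability at most $\sum_{p\in Q}n_p/(KT)\le N^*/T$. Hence $\mathbb E N\le\min\{T,d+2N^*\}$. Since $\log^2(4x)$ is concave for $x\ge1$, Jensen's inequality completes the proof. □

## D PROOF OF COROLLARIES 1 AND 2

**Proof of Corollary 1** Omit Stage 2 and all communication, and perform update $p$ after round $s_p+d$. No holding period becomes longer, so the bounds of Appendix C.2 for Stages 1 and 3 still apply. □

**Proof of Corollary 2** Group the rounds into batches of length $\kappa:=\lceil1/\theta\rceil$. Run the algorithm with one action per batch. A player's reward for a batch is the reward of its first pull with delay at most $d$, or zero if there is no such pull. Without a collision, this is Bernoulli with mean $q\mu_k$, where $q\ge1-1/e$ is the same for all players and arms. It is known after $d':=\lceil d/\kappa\rceil+1$ batches.

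Repeat each communication round for $\lceil2\log(2T)\rceil$ batches. A given bit then fails to arrive in time with probability at most $T^{-2}$. Such failures add at most $M$ to the expected regret, so we may analyze the run in which all bits arrive.

The true regret is at most $\kappa/q$ times the regret of the batched game. That game has instance $q\mu$ and delay $d'$. Its parameters are $q\rho_1$, $q\rho_2$ and a learning term of at most $H/q$. The stated bounds follow from $\kappa d'\le d+2\kappa$, $d'\le2d$, $\kappa\le2/\theta$ and $\rho_2\le\rho_1\le m\le H$. □

## E PROOF OF THEOREM 3

**Lemma 5** *If $\|x^j-\mu\|_\infty\le\xi$ for all $j$, then the rule of Appendix B causes no collision and has regret at most $12m2^{-\lambda(\mu)}$. Moreover, $\mathbb E_U\,2^{-\lambda(\mu)}\le24K\xi$.*

**Proof** The functions $y_k$ and $D_\ell$ are $2$-Lipschitz in the supremum norm. If $1\le\ell\le\lambda(x^j)$, then $D_\ell(x^j)\ge4\xi$, and so $S_\ell(x^j)=S_\ell(\mu)$. Hence player $j$ follows the assignment $a^{\lfloor\lambda(x^j)\rfloor}(\mu)$.

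Also $|\lambda(x^j)-\lambda(\mu)|\le1/2$. So there is an $\ell\ge\lambda(\mu)-3/2$ such that every player follows $a^\ell(\mu)$ or $a^{\ell+1}(\mu)$. An arm used by both assignments has the same holder in both, so nobody collides.

Arms with $y_k(\mu)>\tau_\ell$ are used by both assignments and are therefore pulled. Arms with $y_k(\mu)<-\tau_\ell$ are used by neither. The regret is thus at most $2m\tau_\ell\le4m2^{-\ell}\le12m2^{-\lambda(\mu)}$.

Finally, $\tau_\ell$ has density $2^\ell$ on $[2^{-\ell},2^{1-\ell}]$, and these intervals have disjoint interiors. Therefore
$$\mathbb E_U\,2^{-\lambda(\mu)}\le\sum_k\sum_{\ell\ge1}2^{1-\ell}\,\mathbb E_U\,2^{-||y_k(\mu)|-\tau_\ell|/(4\xi)}\le2K\int_{\mathbb R}2^{-|z|/(4\xi)}\,dz\le24K\xi.\qquad\square$$

In round $d+s$ with $s\ge K$, the hypothesis of Lemma 5 fails with probability at most $1/(Kd)$, by Hoeffding's inequality. Also $\xi\le\sqrt{K\log(2K^3d)/s}$. Stage 2 therefore costs at most
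$$mK+1+288mK\sum_{s\le d}\sqrt{K\log(2K^3d)/s}\le CmK^{3/2}\sqrt{d\log(Kd)}.$$
Feedback from the regular rounds of Stage 2 is never used. The rest of Appendix C applies unchanged, which proves the theorem. □

## F PROOF OF THEOREM 1

**Lemma 6** *If $c_1,\dots,c_M$ are positive integers with sum at most $K$, then $\sum_jG(c_j)\le\sum_jG(b_j)$. Moreover, $\rho_2\le\gamma\rho_1\le\rho_1$. The first inequality is an equality when the $M$ best means are equal and the other means are equal.*

**Proof** Every $\mu$ is a constant vector plus a nonnegative combination of the indicators of its $s$ best arms, for $1\le s<K$. The quantities $G$, $\rho_1$ and $\rho_2$ are linear along this decomposition. So it suffices to treat an indicator with $s$ ones.

In that case $G(n)=1-\psi(n,s)$, where $\psi(n,s):=\binom{K-n}s/\binom Ks=\psi(s,n)$. The difference $\psi(n,s)-\psi(n+1,s)=\binom{K-n-1}{s-1}/\binom Ks$ is nonnegative and nonincreasing in $n$. Hence $G$ is nondecreasing and concave, which proves the first claim.

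By symmetry, $\phi(s):=\sum_j(1-\psi(b_j,s))$ is concave, with $\phi(0)=0$ and $\phi(K)=M$. We have
$$\frac{\rho_2}{\rho_1}=\frac K{K-M}\Big(1-\frac{\phi(s)}s\Big)\ \text{ for }s\le M,\qquad\frac{\rho_2}{\rho_1}=\frac KM\cdot\frac{\phi(K)-\phi(s)}{K-s}\ \text{ for }s\ge M.$$
By concavity, the first expression is nondecreasing in $s$ and the second is nonincreasing. The maximum is at $s=M$, where the ratio equals $\gamma$. Finally $\gamma\le1$ because every $b_j\ge1$. □

Let $\omega$ collect all random seeds and all delays. Its distribution does not depend on $\mu$. When all delays are at least $d$, the actions and collisions of rounds $1,\dots,d$ are functions of $\omega$. Let $n_{ji}$ be the number of pulls of arm $i$ by player $j$ in these rounds, so that $\sum_in_{ji}=d$.

**Lemma 7** *Fix a decentralized algorithm, a round $d<t\le2d$ and a value of $\omega$. Given $\omega$, the players' actions in round $t$ are independent. Let $p_j^\mu(k)$ be the conditional probability that player $j$ pulls $k$. Then for $\mu,\nu\in[1/4,3/4]^K$,*
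$$p_j^\mu(k)\ge p_j^\nu(k)^2\exp\Big(-6\sum_in_{ji}(\mu_i-\nu_i)^2\Big).$$

**Proof** In round $t$, only feedback from rounds $1,\dots,d$ is available. Given $\omega$, each action is therefore a function of that player's own rewards in those rounds. These are independent across players.

Let $\mathcal L$ be the likelihood ratio of $\nu$ to $\mu$ for the rewards of player $j$. Then
$$\mathbb E_\mu[\mathcal L^2\mid\omega]\le\prod_i\Big(1+\frac{(\mu_i-\nu_i)^2}{\mu_i(1-\mu_i)}\Big)^{n_{ji}},$$
and $\mu_i(1-\mu_i)\ge3/16$. Cauchy–Schwarz gives $p_j^\nu(k)^2\le p_j^\mu(k)\,\mathbb E_\mu[\mathcal L^2\mid\omega]$. □

**Proof of Theorem 1** Every round has nonnegative expected regret. In a round $t\le d$, the actions are fixed by $\omega$. Averaged over relabelings, each player earns at most $\frac1K\sum_k\mu_k$, so the round costs at least $\rho_1$. This proves the first assertion.

Now fix $d<t\le2d$ and $\omega$, and put $\alpha:=(2Mw)^{1/4}e^{3dw^2}$. We show that the conditional regret of round $t$, averaged over relabelings, is at least
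$$\rho_2-MK\alpha w.\tag{3}$$
Since $\rho_2\le Mw$, we may assume that $\alpha<1/K$. Define
$$W_j:=\{k:\ p_j^\nu(k)\ge\alpha\text{ for some relabeling }\nu\text{ of }\mu\}.$$
These sets are nonempty and do not depend on the true labeling.

Suppose first that two of them share an arm. By Lemma 7, under every relabeling the two players collide there with probability at least $\alpha^4e^{-12dw^2}=2Mw$. In a round with a collision at most $M-2$ arms pay, so the regret is at least $1/2$. The round therefore costs at least $Mw\ge\rho_2$.

Otherwise the sets $W_j$ are disjoint. Under any relabeling $\nu$, player $j$ leaves $W_j$ with probability at most $K\alpha$. Her expected reward is thus at most $\max_{k\in W_j}\nu_k+K\alpha w$. The average of this maximum over relabelings is $G(|W_j|)$. Summing over $j$ and applying Lemma 6 gives (3).

Averaging over $\omega$, summing over $t$ and using $MK(2M)^{1/4}\le K^3$ completes the proof. □

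## G PROOF OF THEOREM 4 AND COROLLARY 3

**Proof of Theorem 4** The quantities $\rho_1>0$, $\rho_2$, $w$ and $\Delta_k$ are fixed multiples of $\delta$. The hypotheses imply $d\delta^2\to\infty$. Since $1+T\Delta_k^2\le(T/d)(1+d\delta^2)$, we have $\Lambda_k=o(d\delta^2)$ and hence $H=o(d\delta)$. Also $\log^3(2T)=o(\sqrt d)=o(d\delta)$.

Fix $\epsilon>0$. Apply Corollary 2 with delay bound $\lceil(1+\epsilon)d\rceil$ and $\theta=P(Y\le1+\epsilon)>0$. All remainders are $o(d\delta)$. If $d\delta^2/\log d\to\infty$, the middle term of Theorem 3 is $o(d\delta)$ as well. As $\epsilon$ is arbitrary, the three upper bounds follow.

All delays are at least $d$, so Theorem 1 gives the lower bound $d\rho_1$ in every case. If $d\delta^2\le\frac1{25}\log d$, then $w\le\delta$ yields
$$w^{1/4}e^{3dw^2}\le(\log d)^{1/8}d^{-1/8+3/25}\to0.$$
Theorem 1 then gives $R_T^{\rm dec}(\mu)\ge d\rho_1+d\rho_2-o(d\delta)$. □

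**Proof of Corollary 3** The upper bounds follow from Corollary 1, Theorem 2 and Lemma 6. For the lower bounds, apply Theorem 4 with $Y=1$, $T=2d$, $\delta^2=\log(d)/(25d)$, and $v$ the indicator of $M$ arms. Then $\rho_2=\gamma\rho_1$ and $H+\log^2(2T)=o(d\rho_1)$. □

## H PROOF OF THEOREM 5

Put $z:=\lceil5\sqrt{A\beta K}\rceil$, $\Delta:=\sqrt{z\log(d)/(50d)}$ and $\alpha:=1/\log d$. For $F\subseteq[K]$ with $|F|\le2$, define instance $F$ by
$$\mu_k^F:=\frac12+\frac k{\sqrt d}-\Delta\,\mathbb 1\{k\in F\}.$$
For large $d$, these means lie in $[1/4,3/4]$ and differ pairwise by at least $1/\sqrt d$. By hypothesis, each of these instances has regret $O(\sqrt d\log d)$.

Call a pair $(t,\omega)$ with $d<t\le2d$ *quiet* if, under every instance $F$, the conditional probability of a collision in round $t$ is below $\alpha^4d^{-0.24}$. A collision costs at least $1/2$. By Markov's inequality, the expected number of rounds that are not quiet is $O(d^{0.74}\log^5d)=o(d)$.

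Fix a quiet pair. Call a profile of actions *likely under $F$* if each player's action in it has conditional probability at least $\alpha$ under $F$. The realized profile is likely with probability at least $1-K^2\alpha$. For large $d$, some collision-free profile $a$ is therefore likely under $\emptyset$. Let $u$ be the one arm that it leaves free, and put
$$I_j:=\{a_j\}\cup\{i:n_{ji}>d/z\},\qquad\text{so that }|I_j|\le z.$$
Write $p_j^F$ for $p_j^{\mu^F}$. By Lemma 7, for $|F|\le1$,
$$i\notin I_j\ \text{ and }\ p_j^F(k)\ge\alpha\quad\Longrightarrow\quad p_j^{F\cup\{i\}}(k)\ge\alpha^2d^{-0.12}.\tag{4}$$

Call arm $i$ *solved* if some profile that is likely under $\{i\}$ occupies exactly $[K]\setminus\{i\}$. For each solved $i\ne u$, fix such a profile and let $J(i)$ be its player on $u$.

First, $i\in I_{J(i)}$. Suppose not, and put $j=J(i)$. Then $a_j\notin\{i,u\}$, so the fixed profile places another player on $a_j$. By (4), under instance $\{i\}$ that player collides with $j$ with probability at least $\alpha^3d^{-0.12}$. This contradicts quietness.

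Second, any two distinct solved arms $i,i'\ne u$ satisfy $i'\in I_{J(i)}$ or $i\in I_{J(i')}$. Suppose not. Then $J(i)\ne J(i')$ by the first observation. By (4), under instance $\{i,i'\}$ these two players collide on $u$ with probability at least $\alpha^4d^{-0.24}$. This again contradicts quietness.

If $N$ arms other than $u$ are solved, these observations give $\binom N2\le N(z-1)$, so $N\le2z-1$. Hence at most $2z$ arms are solved.

Under instance $\{i\}$, every profile that does not occupy exactly $[K]\setminus\{i\}$ costs at least $\Delta-K/\sqrt d=(1-o(1))\Delta$. Now average over a uniform $i$. In a round $t\le d$, the profile is fixed by $\omega$ and is optimal for at most one $i$. In a quiet round, for each unsolved $i$, the profile is optimal with probability at most $K^2\alpha=o(1)$. The average regret is therefore at least
$$\Big(2-\frac{2z+1}K-o(1)\Big)d\Delta.$$

On these instances, $\rho_1\le(1+o(1))\Delta$ and $\Delta_K=(1+o(1))\Delta$. So the hypothesis bounds the same average by $(c+50A\beta/z+o(1))\,d\Delta$. Letting $d\to\infty$ gives
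$$c\ge2-\frac{2z+1}K-\frac{50A\beta}z\ge2-20\sqrt{\frac{A\beta}K}-\frac3K.\qquad\square$$
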